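# Quasimins and dispersive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz integral functional on $L^1$ with pointwise constraints, Craven showed that a quasimin is a minimum. Here the constraint is instead one linear partial differential equation with real constant coefficients, on a bounded open set, without boundary conditions. If the operator satisfies an algebraic condition of dispersion, then every quasimin is a global minimum, and is characterized by a pointwise lagrangean condition. No convexity is assumed. The proof uses Besicovitch sets to show that exact solutions approximate two-valued oscillations of any prescribed amplitude in $L^p$, $1\le p<2$; no nonzero operator has this property when $p=2$. A converse is proved for operators in two variables, and for second order operators in any number of variables: quasimins are always global minima exactly when the operator is dispersive or omits a direction. For the wave equation, this happens if and only if there are at least two space variables.

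## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open. An *integrand* will mean a continuous function $h:\mathbb R\times\overline\Omega\to\mathbb R$ with $|h(q,t)-h(q',t)|\le c|q-q'|$ for some $c$. Set $f(x)=\int_\Omega h(x(t),t)\,dt$. A feasible point $\eta$ is a *quasimin* of $f$ if
$$\liminf_{x\to\eta,\ x\text{ feasible}}\ [f(x)-f(\eta)]/\|x-\eta\|_1\ \ge\ 0 .$$
Craven [2, Theorem 5] proved that, under pointwise constraints, this weak kind of critical point is a minimum. He remarked that the case $d>1$ arises in the control of partial differential equations. His proof, however, replaces $\eta$ on a small set by a better competitor, and a differential constraint does not survive such splicing.

Let $L\ne0$ be a linear differential operator with real constant coefficients, and consider the problem

(P) Minimize $f(x)$ subject to $x\in X=\{x\in L^1(\Omega,\mathbb R): Lx=0\}$,

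the equation holding in the sense of distributions. For which $L$ is every quasimin of (P) a global minimum, whatever the integrand?

Some restriction is needed. If $\Omega=(0,1)$ and $Lx=x'$, then $X$ consists of constants, and $f$ is an arbitrary Lipschitz function of one variable. Nor does any $L$ have a nonzero solution with compact support, so a feasible point can never be altered only within a small ball. Nevertheless, for a large class of *dispersive* operators, splicing is possible up to an error which is small in $L^1$ (Theorem 1). Craven's conclusion follows for these operators, together with a multiplier rule (Theorem 2). When $d=2$, or $L$ has order two, the question is answered completely (Theorem 3). The answer is yes for the Airy and beam equations, and for the wave equation in two or more space variables. It is no for the Laplace and heat equations, and for the vibrating string.

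Craven's theorem has several later relatives. Giner [6] showed that local minima of integral functionals on decomposable sets are global. Chieu [1] described the Fréchet subdifferential of an integral functional on $L^1$. Flores-Bazán, Jourani and Mastroeni [4] allow finitely many integral constraints, using Lyapunov's convexity theorem. These results do not apply to $X$, which in general has infinite codimension and is not decomposable. The theory of Fonseca and Müller [5] for differential constraints assumes constant rank, which for a single scalar equation means ellipticity.

The use of Besicovitch sets with randomly signed wave packets is due to Fefferman [3]. Kenig and Tomas [9] and Ruiz [11] applied it to multipliers associated with quadrics and plane curves, and Wolff applied it to local smoothing for the wave equation (see [13]). Those arguments disprove $L^p$ inequalities. Here the waves must also take prescribed values on an arbitrary measurable set, while being small on the rest of $\Omega$; and the operator may have any order, and multiple or complex characteristics.

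## 2. Preliminary results

Define the symbol $P$ by $Le^{i\zeta\cdot t}=P(\zeta)e^{i\zeta\cdot t}$, for $\zeta\in\mathbb C^d$. Let $S\subset X$ be the real span of the real and imaginary parts of those $e^{i\zeta\cdot t}$ with $P(\zeta)=0$. The operator *omits a direction* if $P(\zeta+s\nu)\equiv P(\zeta)$ for some real $\nu\ne0$.

For a polynomial curve $\gamma:\mathbb R\to\mathbb R^d$, let $Q_\gamma(\zeta)$ be the leading coefficient of $P(\gamma(s)+\zeta)$, regarded as a polynomial in $s$. For nonconstant $\gamma$ this is, up to a factor, a localization at infinity in the sense of Hörmander [7, Section 10.2]. Two such curves $\gamma,\tilde\gamma$ are *asymptotic* if $\ell\circ\gamma$ and $\ell\circ\tilde\gamma$ have the same leading term, or both vanish, for every real linear form $\ell$. The operator $L$ will be called *dispersive* if $Q_\gamma$ and $Q_{\tilde\gamma}$ fail to be proportional for some asymptotic pair.

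The following test is often enough:

(D) *If $Q_\gamma$ is nonconstant, and $\gamma$ lies in no affine hyperplane, then $L$ is dispersive.*

Indeed, every translate $\gamma+w$ is then asymptotic to $\gamma$, and $Q_{\gamma+w}=Q_\gamma(\cdot+w)$. For example, (D) applies to $\partial_2+\partial_1^3$ with $\gamma=(s,s^3)$, and to $\partial_2^2+\partial_1^4$ with $\gamma=(s,s^2)$.

A polynomial in two groups of variables *splits* if it is a polynomial in the first group times a polynomial in the second. One which does not split has an irreducible factor involving both groups. A zero $(b,\zeta)$ of a polynomial $R$ on $\mathbb C\times\mathbb C^d$ is *admissible* if $b$ is real and $R(b,\cdot)\not\equiv0$.

**LEMMA 1.** *Let $L$ be dispersive. Then there is a polynomial $R(b,\zeta)$, which does not split, with the following property. Given a finite set of admissible zeros $(b,\zeta)$, finitely many real numbers $V_j$, finitely many integers $k$, and $\varepsilon>0$, there exist $\xi_j,\omega,\kappa\in\mathbb R^d$ such that each of the points*
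$$\xi_j+k(\omega+V_j\kappa)+b\kappa+\zeta \tag{1}$$
*lies within $\varepsilon$ of a zero of $P$, and has real part of norm exceeding $1/\varepsilon$.*

*Proof.* Let $\gamma,\tilde\gamma$ be as in the definition; they have the same degree $m\ge1$. Put $g_j=\delta^j\gamma^{(j)}(s)/j!$ and
$$F(s,\delta;z,\zeta)=P\Big(\gamma(s)+\sum_{j=1}^m z_jg_j+\zeta\Big).$$
If the coefficient of $\delta^k$ in $F$ is nonzero, denote its leading term in $s$ by $s^{N_k}G_k(z,\zeta)$. Then $G_0=Q_\gamma$, and $G_k$ is homogeneous of weight $k$ in $z$ when $z_j$ has weight $j$. For real $\beta$, let $N=\max_k(N_k+k\beta)$. As $s\to\infty$,
$$s^{-N}F(s,s^\beta;z,\zeta)\to G^\beta(z,\zeta),$$
where $G^\beta\neq0$ is the sum of the $G_k$ for which the maximum is attained.

Suppose that $G^\beta$ splits for every $\beta<1$. Its factor in $\zeta$ is then shared by all the $G_k$ occurring in it. The maximizing indices for nearby values of $\beta$ are among those for $\beta$, so this factor is locally constant, up to scalars. For large negative $\beta$ it is $Q_\gamma$. Hence it is $Q_\gamma$ for all $\beta<1$.

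However, $\gamma$ and $\tilde\gamma$ give the same $G^\beta$ when $1-1/m<\beta<1$. To see this, write $\gamma=\sum\gamma_is^i$ and $\rho=\tilde\gamma-\gamma=\sum\rho_is^i$. A linear form which annihilates $\gamma_{i+1},\dots,\gamma_m$ also annihilates $\rho_i$, since the curves are asymptotic. So $\rho_i$ is in the span of these vectors. The relations
$$(s/\delta)^jg_j=\sum_{i\ge j}\binom ij\gamma_is^i\qquad(1\le j\le m)$$
are triangular with constant coefficients. Hence, for $\delta=s^\beta$, each $\rho_is^i$ is a combination of $g_1,\dots,g_m$ with coefficients $O(s^{-1}(s/\delta)^m)=o(1)$. The same then holds for each $\delta^j\rho^{(j)}(s)$, $j\ge0$. Replacing $\gamma$ by $\tilde\gamma$ in $F$ therefore amounts to an affine change of $z$ which tends to the identity, and the limit is unchanged.

Since $Q_\gamma$ and $Q_{\tilde\gamma}$ are not proportional, there is $\beta<1$ for which, after interchanging the curves if necessary, $G=G^\beta$ does not split. Fix this $\beta$, and let $\delta=s^\beta$. Taylor's formula gives
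$$F(s+\sigma\delta,\delta;z,\zeta)=F(s,\delta;\Lambda_\sigma z,\zeta),\qquad(\Lambda_\sigma z)_i=\sigma^i+\sum_{j=1}^i\binom ij\sigma^{i-j}z_j .$$
Since $(s+\sigma\delta)/s\to1$, the polynomial $G$ is invariant under the one-parameter group $\Lambda_\sigma$.

Let $T$ be an irreducible factor of $G$ involving both $z$ and $\zeta$. There are finitely many factors, so by continuity $T(\Lambda_\sigma z,\zeta)=c(\sigma)T(z,\zeta)$. Here $c$ is a polynomial with $c(\sigma)c(-\sigma)=c(0)=1$; thus $T$ is invariant. Let $l$ be the largest index for which $T$ involves $z_l$. Then $l\ge2$, since $(\Lambda_\sigma z)_1=z_1+\sigma$.

By Gauss's lemma, $T$ does not split as a polynomial in $z_l$ and $\zeta$ over the field $\mathbb C(z_1,\dots,z_{l-1})$. Its matrix of coefficients therefore has a nonzero $2\times2$ minor. Hence there is $z^0\in\mathbb R^m$ for which
$$R(b,\zeta)=T(z^0+be_l,\zeta)$$
does not split, the $e_i$ being the coordinate vectors.

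Now take the data in the statement. For real $\lambda\ne0$, put
$$z^j=\Lambda_{V_j/(l\lambda)}z^0,\qquad z^{jkb}=z^j+k\lambda e_{l-1}+(kV_j+b)e_l .$$
The first $l$ coordinates of $z^{jkb}$ agree with those of $\Lambda_{V_j/(l\lambda)}(z^0+k\lambda e_{l-1}+be_l)$. Therefore
$$T(z^{jkb},\cdot)=T(z^0+k\lambda e_{l-1}+be_l,\cdot)\to R(b,\cdot)\quad\text{as }\lambda\to0 .$$
By Hurwitz's theorem, $\lambda$ can be fixed so that each $T(z^{jkb},\cdot)$ is nonzero, and has a zero at distance less than $\varepsilon$ from the corresponding $\zeta$. This persists when the $z^j$ are moved slightly in $\mathbb R^m$. Move them so that no $G(z^{jkb},\cdot)$ vanishes identically. Then, by Hurwitz's theorem again, $F(s,\delta;z^{jkb},\cdot)$ has such a zero for all large $s$. Take
$$\xi_j=\gamma(s)+\sum_i z^j_ig_i,\qquad\omega=\lambda g_{l-1},\qquad\kappa=g_l .$$
The real parts of (1) tend to infinity with $s$, because $g_i=o(|\gamma(s)|)$. ∎

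**LEMMA 2.** *Suppose that $R(b,\zeta)$ does not split; let $\phi\in C(\overline\Omega)$ and $\varepsilon>0$. Then there is a function $a(y,t)$, with $|a(0,t)-\phi(t)|<\varepsilon$ on $\overline\Omega$, which is a finite sum of terms*
$$\int\psi(b)\,e^{i(by+\zeta(b)\cdot t)}\,db .$$
*Here $(b,\zeta(b))$ is a smooth curve of admissible zeros, defined on an open interval, and $\psi$ is smooth with compact support in that interval. In particular, $|a(y,t)|\le C(1+|y|)^{-2}$ on $\mathbb R\times\overline\Omega$.*

*Proof.* Let $R_1$ be an irreducible factor of $R$ involving $b$ and, say, $\zeta_1$. Write $\zeta=(\zeta_1,\zeta')$. The resultant in $\zeta_1$ of $R_1$ and $\partial_bR_1\cdot\partial_{\zeta_1}R_1$ is a nonzero polynomial in $(b,\zeta')$. So $R_1$ has a zero, admissible for $R$ and with $\zeta'$ real, at which neither derivative vanishes. The nearby zeros have the form $\zeta=\zeta(b,\zeta')$, and this map is locally biholomorphic.

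Suppose that a measure on $\overline\Omega$ annihilates $e^{i\zeta(b,\zeta')\cdot t}$ for all nearby real $(b,\zeta')$. Its Fourier–Laplace transform then vanishes on an open subset of $\mathbb C^d$, so the measure is zero. These exponentials therefore span a dense subspace of $C(\overline\Omega)$. Approximate $\phi$ by a finite combination of them, and replace each point mass in $b$ by a narrow smooth bump. Two integrations by parts give the decay. ∎

The next lemma is a form of the binary construction of Besicovitch sets (compare Keich [8]). The lower bound will be as important here as the upper bound.

**LEMMA 3.** *Let $n\ge4$ be even, and $N=2^n$. There are real $v_0,\dots,v_{N-1}$ such that the union $J_n(y)\subset\mathbb R/\mathbb Z$ of the arcs $[j/N,(j+1)/N)-v_jy$ satisfies*
$$|J_n(y)|\ge\tfrac12\quad(|y|\le\tfrac1{20}),\qquad|J_n(y)|\le 12|y|/n+2^{-n/2}\quad(|y|\ge1).$$

*Proof.* Write $j/N=\sum_{k=1}^n\epsilon_k2^{-k}$ with $\epsilon_k\in\{0,1\}$. Put $c_k=4k/n-1$ and $v_j=\sum\epsilon_k2^{-k}c_k$. The $j$th arc begins at $\sum\epsilon_k2^{-k}(1-c_ky)$.

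If $|y|\ge1$, choose $1\le k_0\le n/2$ with $|c_{k_0}-1/y|\le4/n$. Then
$$\sum_{k>k_0}2^{-k}|1-c_ky|\le 2^{-k_0}\frac{4|y|}n\sum_{i\ge1}(i+1)2^{-i}=2^{-k_0}\frac{12|y|}n .$$
So the arcs with given $\epsilon_1,\dots,\epsilon_{k_0}$ lie in one arc of length $2^{-k_0}12|y|/n+2^{-n}$. This proves the upper bound.

In passing from $j$ to $j+1$, the first digit to change is the $k$th for $2^{k-1}$ values of $j$. For these,
$$|v_{j+1}-v_j|=\Big|2^{-n}c_k-\sum_{i>k}2^{-i}(c_i-c_k)\Big|\le3\cdot2^{-n}+8\cdot2^{-k}/n .$$
Setting $v_N=v_0$, it follows that $\sum_{j<N}|v_{j+1}-v_j|\le3+4+3$. The gap between consecutive arcs is at most $|y||v_{j+1}-v_j|$. Hence $|J_n(y)|\ge1-10|y|$. ∎

Let $\chi_N$ be the indicator function of $[0,1/N)$ on $\mathbb R/\mathbb Z$, and put
$$K_n(\alpha,\theta,y)=\sum_{j<N}e^{i\alpha_j}\chi_N(\theta+v_jy-j/N).$$
Let the $\alpha_j\in\mathbb R/2\pi\mathbb Z$ and $\theta\in\mathbb R/\mathbb Z$ be independent and uniformly distributed. For fixed $y$, orthogonality and Hölder's inequality give
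$$\|K_n(\cdot,\cdot,y)\|_2=1,\qquad\|K_n(\cdot,\cdot,y)\|_p\le|J_n(y)|^{1/p-1/2}\quad(1\le p<2).\tag{2}$$
Let $Z_n=\operatorname{Re}K_n$, with $y$ also chosen independently and uniformly in $[-1,1]$. Then $Z_n$ is symmetric, and $\mathbb EZ_n^2=\frac12$. With probability at least $1/40$, $\theta\in J_n(y)$, and $Z_n$ is then a nonempty sum of independent cosines. Hence $\mathbb E|Z_n|\ge1/(20\pi)$. Fix a subsequence along which $Z_n$ converges in law to a variable $Z$. By uniform integrability and Fatou's lemma,
$$\mathbb EZ=0,\qquad0<\mathbb EZ^2<\infty .\tag{3}$$

## 3. Oscillations of exact solutions

**LEMMA 4.** *Let $L$ be dispersive and $1\le p<2$. Let $\Psi(q,t)\ge0$ be measurable in $t$, with Lipschitz constant $1$ in $q$, and with $\Psi(0,\cdot)\in L^p(\Omega)$. Then, for each real $\phi\in L^p(\Omega)$ and each weak neighbourhood $W$ of $0$ in $L^p(\Omega)$,*
$$\inf_{u\in S\cap W}\int_\Omega\Psi(u(t),t)^p\,dt\ \le\ \int_\Omega\mathbb E\,\Psi(\phi(t)Z,t)^p\,dt .$$

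*Proof.* By density, assume $\phi\in C(\overline\Omega)$. Let $\varepsilon>0$; take $R$ from Lemma 1 and $a$ from Lemma 2. Choose $r>0$ so that $|a(ry,t)-\phi(t)|<\varepsilon$ for $|y|\le1$ and $t\in\overline\Omega$. On the compact group
$$\Gamma=(\mathbb R/2\pi\mathbb Z)^N\times(\mathbb R/\mathbb Z)\times(\mathbb R/2\mathbb Z),$$
with points $g=(\alpha,\theta,y)$ and Haar probability measure, define
$$\Phi(g,t)=\sum_{m\in\mathbb Z}a(r(y-2m),t)\,K_n(\alpha,\theta,y-2m).$$
Take $|y|\le1$. By (2), the term $m=0$ is within $\varepsilon$ of $\phi(t)K_n$ in $L^p(\Gamma)$. The other terms have total norm at most
$$C\sum_{m\ne0}m^{-2}\sup_{|y|\le1}|J_n(y-2m)|^{1/p-1/2},$$
where $C$ is independent of $n$ and $t$. This tends to $0$, by Lemma 3 and dominated convergence. So, for all large $n$,
$$\|\operatorname{Re}\Phi(\cdot,t)-\phi(t)Z_n\|_{L^p(\Gamma)}<2\varepsilon\qquad(t\in\Omega).\tag{4}$$

Fix such an $n$. In $\Phi$, replace $\chi_N$ by a trigonometric polynomial, so close to it in $L^2$ that (4) holds with $3\varepsilon$. Each function $y\mapsto a(ry,t)e^{2\pi ikv_jy}$ has a smooth Fourier transform with compact support. Poisson's summation formula therefore makes $\Phi$ a finite linear combination, with constant coefficients, of functions
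$$\exp i\{\alpha_j+2\pi k\theta+(2\pi kv_j+rb)y+\zeta\cdot t\},$$
where $(b,\zeta)$ is an admissible zero of $R$ and $2\pi kv_j+rb\in\pi\mathbb Z$.

Apply Lemma 1 to these data, with $V_j=2\pi v_j/r$ and a tolerance $\varepsilon'$. Put
$$g(t)=\big((\xi_j\cdot t)_j,\ \omega\cdot t/2\pi,\ \kappa\cdot t/r\big)\in\Gamma .$$
As a function of $t$, $\Phi(g+g(t),t)$ is a combination of exponentials with the frequencies (1). Replace each frequency by the nearby zero of $P$, and take the real part. This gives $u_g\in S$. The number of terms and the moduli of their coefficients do not depend on $g$ or $\varepsilon'$, and the imaginary parts of the frequencies stay bounded. Hence, for small $\varepsilon'$ and every $g$,
$$|u_g(t)-\operatorname{Re}\Phi(g+g(t),t)|<\varepsilon\qquad(t\in\Omega),$$
and also $u_g\in W$, by the Riemann–Lebesgue lemma.

For each $t$, translation by $g(t)$ preserves Haar measure. Minkowski's inequality now gives
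$$\Big(\int_\Gamma\int_\Omega\Psi(u_g(t),t)^p\,dt\,dg\Big)^{1/p}\le\Big(\int_\Omega\mathbb E\,\Psi(\phi(t)Z_n,t)^p\,dt\Big)^{1/p}+4\varepsilon|\Omega|^{1/p}.$$
Some $g$ does at least as well as the average. Since $p<2$, the variables $|Z_n|^p$ are uniformly integrable. Let $n\to\infty$ along the chosen subsequence, and then let $\varepsilon\to0$. ∎

**THEOREM 1.** *Let $L$ be dispersive; let $1\le p<2$, $w\in L^p(\Omega,\mathbb R)$ and $0<\tau<1$. Then there are solutions $u_n\in S$ and measurable sets $A_n\subset\Omega$ such that*
$$u_n\to0\ \text{ weakly in }L^p(\Omega),\qquad\|u_n-(1_{A_n}-\tau)w\|_p\to0 .$$

*Proof.* The argument adapts the iteration by which Kohn and Strang [10] compute envelopes. Define
$$\Psi_0(q,t)=\operatorname{dist}\big(q,\{-\tau w(t),(1-\tau)w(t)\}\big),\qquad\Psi_{k+1}(q,t)=\inf_{\lambda\in\mathbb Q}\big(\mathbb E\,\Psi_k(q+\lambda Z,t)^p\big)^{1/p}.$$
These functions decrease with $k$, and satisfy the hypotheses of Lemma 4. Let $W$ be a weakly open neighbourhood of $0$, and put
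$$I_k=\inf_{u\in S\cap W}\int_\Omega\Psi_k(u(t),t)^p\,dt .$$

Let $u\in S\cap W$ and $\varepsilon>0$. Minimizing pointwise over a sufficiently large finite set of rationals, which includes $0$, gives a simple function $\phi$ with
$$\int_\Omega\mathbb E\,\Psi_k(u+\phi Z,t)^p\,dt\le\int_\Omega\Psi_{k+1}(u,t)^p\,dt+\varepsilon .$$
Lemma 4, applied to $\Psi_k(u(t)+q,t)$ and $W-u$, shows that the left side is at least $I_k$. Thus $I_k\le I_{k+1}$. Since $0\in S\cap W$,
$$I_0\le\int_\Omega H(0,t)\,dt,\qquad\text{where }H=\lim_k\Psi_k^p .$$

For fixed $t$, the function $H$ is continuous, is $O(1+|q|^p)$, and satisfies $H(q)\le\mathbb EH(q+\lambda Z)$ for rational $\lambda$. Its mollifications $H_*$ have the same properties. By (3) and dominated convergence,
$$0\le\lambda^{-2}\,\mathbb E[H_*(q+\lambda Z)-H_*(q)]\to\tfrac12H_*''(q)\,\mathbb EZ^2\qquad(\lambda\to0).$$
So $H$ is convex. It is nonnegative, and vanishes at $-\tau w(t)$ and $(1-\tau)w(t)$. Hence $H(0,t)=0$, and $I_0=0$.

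Choose $u_n\in S$ with $\|\Psi_0(u_n,\cdot)\|_p\to0$, and with $\int u_n\varphi\to0$ for all $\varphi$ in a countable dense subset of $C(\overline\Omega)$. Let $A_n$ be the set where $u_n$ is nearer to $(1-\tau)w$ than to $-\tau w$. This gives the norm convergence. The weak convergence follows because $|(1_{A_n}-\tau)w|\le|w|$. ∎

**DISCUSSION.** The conclusion fails at $p=2$, and hence for $p>2$, for every $L\neq0$. Let $w$ be the indicator function of a closed ball $B\subset\Omega$, and let $v=(1_A-\tau)w$. The formal adjoint $L'$ has a bounded right inverse $E$ on $L^2(\Omega)$, which remains bounded when followed by any operator whose symbol is a derivative of the symbol of $L'$ [7, Section 10.3]. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $B$, and put $\varphi=L'(\chi Ev)$. By Leibniz's formula, $\|\varphi\|_2\le C\|v\|_2$. Also $\varphi=v$ on $B$, and $\int u\varphi=0$ for $u\in S$. Therefore
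$$\|v\|_2^2=\int(v-u)\varphi\le C\|v-u\|_2\|v\|_2 ,$$
and $\|v-u\|_2$ is bounded below, independently of $A$ and $u$.

So the waves in Theorem 1 do carry energy outside the support of $w$. The Besicovitch construction crowds that energy into a set of small measure, where it costs little in $L^p$ for $p<2$.

## 4. Lagrangean conditions for a quasimin

Let $X^\perp$ denote the annihilator of $X$ in $L^\infty(\Omega)$.

**THEOREM 2.** *Let $L$ be dispersive, let $h$ be an integrand, and let $\eta\in X$. Then the following are equivalent:*

*(i) $\eta$ is a quasimin of* (P)*;*

*(ii) $\eta$ is a global minimum of* (P)*;*

*(iii) for some $\lambda\in X^\perp$ and almost every $t$, the function $q\mapsto h(q,t)-\lambda(t)q$ is minimized over $\mathbb R$ at $q=\eta(t)$.*

*If instead $L$ omits a direction, then (i) and (ii) are still equivalent.*

*Proof.* Integration shows that (iii) implies (ii), and (ii) implies (i) by definition.

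Suppose that $f(\eta+w)<f(\eta)$ for some $w\in X$. Let $0<\tau<1$. There are $w_n\in X$ and sets $A_n$ with
$$\|w_n-1_{A_n}w\|_1\to0,\qquad 1_{A_n}w\to\tau w\ \text{ weakly in }L^1 .$$
If $L$ is dispersive, take $w_n=\tau w+u_n$ from Theorem 1. If $L$ omits the direction $\nu$, it commutes with multiplication by $e^{is\nu\cdot t}$. By approximation, $X$ is then closed under multiplication by bounded real measurable functions of $\nu\cdot t$. In this case let $A_n$ be the set where $n\nu\cdot t$ has fractional part less than $\tau$, and let $w_n=1_{A_n}w$.

As in Craven's proof, write $h(\eta+w,t)-h(\eta,t)=\varphi(t)w(t)$, with $\varphi$ bounded. Testing the weak convergence against $\operatorname{sgn}w$ and $\varphi$ gives
$$\|w_n\|_1\to\tau\|w\|_1,\qquad f(\eta+w_n)-f(\eta)\to\tau[f(\eta+w)-f(\eta)] .$$
The ratio of these limits is negative and independent of $\tau$. Letting $\tau\downarrow0$ shows that $\eta$ is not a quasimin. Thus (i) implies (ii).

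Now let $L$ be dispersive, and assume (ii). The convex envelope of $h(\cdot,t)$, possibly $-\infty$, is
$$\hat h(q,t)=\inf\{\tau h(q+(1-\tau)b,t)+(1-\tau)h(q-\tau b,t):\ \tau,b\in\mathbb Q,\ 0<\tau<1\}.$$
Let $x\in X$, and take finitely many pairs $(\tau_i,b_i)$, with $b_1=0$. Partition $\Omega$ into measurable sets $\Omega_i$ according to which pair gives the least value at $q=x(t)$. Apply Theorem 1 to each pair $\tau_i$, $b_i1_{\Omega_i}$, and add the resulting solutions to $x$. The values of $f$ converge to the integral of that least value. Exhausting the pairs gives, by monotone convergence,
$$f(\eta)\le\hat f(x)\equiv\int_\Omega\hat h(x(t),t)\,dt\qquad(x\in X).$$

Taking $x=\eta$ shows that $\hat h(\eta(t),t)=h(\eta(t),t)$ almost everywhere. So $\hat h(\cdot,t)$ is finite for almost all $t$, with the same Lipschitz constant as $h$. Hence $\hat f$ is a continuous convex function on $L^1$, minimized over $X$ at $\eta$. By the Hahn–Banach theorem, it has a subgradient $\lambda\in X^\perp$ at $\eta$. Apply the subgradient inequality to functions equal to a rational $q$ on a measurable set, and to $\eta$ elsewhere. This gives, almost everywhere and for all $q$,
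$$h(q,t)\ge\hat h(q,t)\ge h(\eta(t),t)+\lambda(t)(q-\eta(t)),$$
which is (iii). ∎

**REMARKS.** Consider the problem of maximizing $\int_\Omega\inf_q[h(q,t)-\lambda(t)q]\,dt$ over $\lambda\in X^\perp$. Weak duality holds between this problem and (P). For dispersive $L$, (iii) assigns to each quasimin of (P) a global maximum of this problem, with the same value. So in this setting a full duality holds without convexity, in contrast to the quasiduality of [2, Section 5].

The proof that (i) implies (ii) applies also when $h$ takes values in $\mathbb R^r$, ordered by a convex cone with interior as in [2]. The difference quotients then converge to a vector in the interior of the negative cone.

## 5. When is dispersion necessary?

Assume $0\in\Omega$, and let $B_\rho$ be the ball of radius $\rho$ about $0$. All convolution kernels below have compact support, small enough for the operations to be defined near $0$.

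**LEMMA 5.** *Let $\mu$ be a finite nonnegative measure with compact support in $\Omega$, and let $w\in X$ be smooth, with $w(0)=1$ and $w=0$ on the support of $\mu$. Suppose that, for each sufficiently small $\rho>0$,*
$$\big|\{t\in B_\rho:|u(t)|>\tfrac12\}\big|\le\iint_{B_{2\rho}}|u(t+y)|\,dt\,d\mu(y)\tag{5}$$
*for all $u$ in some neighbourhood of $0$ in $X$, depending on $\rho$. Then, for some integrand,* (P) *has a local minimum which is not global.*

*Proof.* Let $\chi$ be continuous, with $1_{B_1}\le\chi\le1_{B_2}$. Set
$$h(q,t)=|q|\int\chi\Big(\frac{t-y}{2\rho}\Big)d\mu(y)-\chi\Big(\frac{2t}\rho\Big)\min\{1,(|q|-\tfrac12)^+\}.$$
By (5), $f(u)\ge0=f(0)$ for $u$ near $0$. But $f(w)\le o(\rho^d)-\frac14|B_{\rho/2}|$, which is negative for small $\rho$. ∎

A family $(u_\xi)$, $\xi\in\mathbb R^d$, of smooth complex functions will be called $O(m(\xi))$ if $e^{-i\xi\cdot t}u_\xi(t)$ and each of its derivatives are bounded by a constant times $m(\xi)$, locally uniformly in $t$. A convolution operator *gains* $c$ if it takes every $O(1)$ family of solutions of $Lu=0$ to an $O((1+|\xi|)^{-c})$ family. Gains add under composition.

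**LEMMA 6.** *If $M$ gains more than $d$, then $|Mu|\le C\|u\|_1$ on a fixed ball about $0$, for all $u\in X$.*

*Proof.* Let $\psi$ be smooth, with small support and $\psi(0)=1$. For $u\in X$, the functions $u_\xi=(\psi e^{i\xi\cdot t})*u$ form an $O(1)$ family of solutions. By Fourier inversion, $Mu=(2\pi)^{-d}\int Mu_\xi\,d\xi$, and this integral converges uniformly near $0$. So $Mu$ is bounded there, and the closed graph theorem gives the estimate. ∎

**THEOREM 3.** *Suppose that $d=2$, or that $L$ has order two. Then the following are equivalent:*

*(a) for every integrand, each quasimin of* (P) *is a global minimum;*

*(b) for every integrand, each local minimum of* (P) *is a global minimum;*

*(c) $L$ is dispersive or omits a direction.*

*If $L$ has order two and omits no direction, these hold exactly when its principal part is an indefinite quadratic form of rank at least three.*

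*Proof.* By Theorem 2, (c) implies (a); and (a) implies (b). For the rest, assume that $L$ omits no direction. Property (b) is unaffected by a real linear change of variables, or by multiplying the unknown by a real exponential.

*Two variables.* Let $L$ not be dispersive. Choose coordinates so that the principal part of $P$ does not vanish at $(0,1)$. On each of the half-strips $\pm\operatorname{Re}\zeta_1>C$, $|\operatorname{Im}\zeta_1|<2$, Puiseux's theorem gives
$$P(\zeta)=\text{const}\cdot\prod_j(\zeta_2-\phi_j(\zeta_1)),\qquad\phi_j(\zeta_1)=\sum_{k\le n}c_{jk}(\pm\zeta_1)^{k/n}.$$
Suppose that, for some $j$, all $c_{jk}$ with $k>0$ are real, and one with $0<k<n$ is nonzero. Then $\gamma(s)=(\pm s^n,\sum_{k>0}c_{jk}s^k)$ lies on no line, and $Q_\gamma$ vanishes at $(0,c_{j0})$. By (D) this is impossible. So there is $c\in(0,1]$ such that each branch is either

- *damped*: $|\operatorname{Im}\phi_j(\xi_1)|\ge c|\xi_1|^c$ for large real $\xi_1$ in the half-strip; or
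- *straight*: $\zeta_2-\phi_j(\zeta_1)=\ell_j(\zeta)+O(|\zeta_1|^{-c})$, where $\ell_j(\zeta)=\nu_j\cdot\zeta-b_j$, and $\nu_j$ is real with second coordinate $1$.

Only this alternative will be used. For a straight branch, put $D=-i\partial$ and
$$\Delta_j^\delta u(t)=u(t)-e^{-i\delta b_j}u(t+\delta\nu_j)=-i\int_0^\delta e^{-i\sigma b_j}(\ell_j(D)u)(t+\sigma\nu_j)\,d\sigma .\tag{6}$$

Let $(u_\xi)$ be an $O(1)$ family of solutions, with $\xi$ large, and let $\zeta\in\mathbb C^2$, $|\zeta|\le1$. If $|\xi_2|>C'|\xi_1|$, with $C'$ large, then $P(\xi+\zeta)=P(\xi)(1+O(|\xi|^{-1}))$, and so $u_\xi=O(|\xi|^{-1})$. Otherwise, since the $\phi_j'$ are bounded, each damped factor of $P(\xi+\zeta)$ equals $(\xi_2-\phi_j(\xi_1))(1+O(|\xi|^{-c}))$. Hence, up to a nonzero factor depending only on $\xi$,
$$P(\xi+\zeta)=\prod\ell_j(\xi+\zeta)+O\Big(|\xi|^{-c}\prod(1+|\nu_j\cdot\xi|)\Big),$$
the products being over the straight branches on the relevant half-strip. The error is a polynomial in $\zeta$, whose coefficients obey the same bound. So that bound holds for the family $\prod\ell_j(D)u_\xi$. By integration by parts, each integral in (6) contributes a factor $(1+|\nu_j\cdot\xi|)^{-1}$.

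It follows that $\prod\Delta_j^\delta$, taken over the straight branches on both half-strips, gains $c$. Apply Lemma 6 to a high power of this operator, with $\delta$ small. Near $0$,
$$|u(t)|\le C\|u\|_1+C\sum_{y\in Y}|u(t+y)|\qquad(u\in X),$$
where $Y$ is a finite set of points with positive second coordinate. This gives (5), with $\mu$ supported on $Y$.

Suppose first that $P$ has an irreducible factor which is not proportional to any $\nu\cdot\zeta-b$ with $\nu$ real. No nonzero real linear form is constant on its zero curve. The functions $e^{i\zeta\cdot y}$, $y\in Y\cup\{0\}$, are then linearly independent on that curve. For otherwise take a shortest relation among them with algebraic coefficients, divide by one term, and differentiate. The resulting shorter relation is trivial. So some $e^{i\zeta\cdot(y-y')}$ with $y\ne y'$ is algebraic, which forces $\zeta\cdot(y-y')$ to be constant. By this independence, some $w\in S$ has $w(0)=1$ and $w=0$ on $Y$. Lemma 5 shows that (b) fails.

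In the remaining case $P$ is a constant times $\ell_1\cdots\ell_m$. Since no direction is omitted, assume $\nu_1\ne\nu_2$. By (6), $\prod_j\Delta_j^{\delta_j}u=0$ for $u\in X$. Take $0<\delta'\ll\delta$. Average this identity over $\delta_j\in[\delta',2\delta']$ when $\nu_j=\nu_1$, and over $\delta_j\in[\delta,2\delta]$ otherwise. Terms containing translations in two different directions become $O(\|u\|_1)$. Hence (5) holds, with $\mu$ supported on the segments
$$\Sigma_1=[\delta',2m\delta']\nu_1,\qquad\Sigma_j=[\delta,2m\delta]\nu_j\quad(\nu_j\ne\nu_1).$$
Let $\pi_j$ be a linear form with kernel $\mathbb R\nu_j$. For smooth complex $\psi_1,\psi_2$, the function
$$w=\operatorname{Re}\big[e^{ib_1t_2}\psi_1(\pi_1t)+e^{ib_2t_2}\psi_2(\pi_2t)\big]$$
is in $X$. Take $\psi_1(0)=1$, with support so small that the first term vanishes on every segment except $\Sigma_1$. The form $\pi_2$ is injective on $\Sigma_1$. Since $\delta'\ll\delta$, the set $\pi_2\Sigma_1$ misses both $0$ and the images of the other segments. So $\psi_2$ can be chosen to cancel the first term on $\Sigma_1$, without affecting the values at $0$ or on the other segments. Again (b) fails.

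*Second order.* Let the principal part have rank $r$. If it is indefinite and $r\ge3$, its symbol can be written as $\pm(\zeta_1\zeta_3-\zeta_2^2)$ plus a form in $\zeta_4,\dots,\zeta_d$. For $\gamma=(s^3,s^2,s,0,\dots,0)$, this gives $Q_\gamma=\pm\zeta_3+\text{const}$. The asymptotic curve $\gamma+e_3$ shows that $L$ is dispersive. It remains to show that (b) fails in all other cases.

Since no direction is omitted, the permitted transformations reduce $L$ to
$$\sum_{i\le r}\pm\partial_i^2+\text{const}\quad(d=r),\qquad\text{or}\qquad\sum_{i\le r}\pm\partial_i^2-\partial_d\quad(d=r+1).$$
If the signs agree, $L$ is hypoelliptic. Then $|u|\le C\|u\|_1$ near $0$, and Lemma 5 applies with $\mu=0$. If the signs differ and $d=r=2$, all branches are straight, and the argument above applies. The only operator left is equivalent to $L=\partial_1\partial_2-\partial_3$, with $d=3$.

For this operator, let $\chi\in C_c^\infty(-\frac12,\frac12)$ equal $1$ near $0$, and put
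$$m_1(\xi)=\frac{\chi(\xi_2/\xi_1)}{2\cosh(\delta\xi_3/\xi_1)},$$
with $m_1=0$ when $\xi_1=0$. Define $m_2$ by interchanging $\xi_1$ and $\xi_2$. These functions are homogeneous of degree zero, and smooth away from $0$. Let $K_i$ be the inverse Fourier transform of $m_i$, multiplied by a smooth cutoff with small support which equals $1$ near $0$. Then $\hat K_i$ is a symbol of order zero, and $\hat K_i(\xi+\xi')=m_i(\xi)+O((1+|\xi'|)/|\xi|)$. Consequently $K_i*u_\xi=m_i(\xi)u_\xi+O(|\xi|^{-1})$ for every $O(1)$ family. Define
$$M_\delta u=u-K_1*[u(\cdot+\delta e_2)+u(\cdot-\delta e_2)]-K_2*[u(\cdot+\delta e_1)+u(\cdot-\delta e_1)] .$$

This operator gains $\frac14$. Indeed, let $u_\xi=e^{i\xi\cdot t}v$ be an $O(1)$ family of solutions, with $\xi$ large and, by symmetry, $|\xi_1|\ge|\xi_2|$. The equation reads
$$(\xi_1\xi_2+i\xi_3)v=i\xi_1\partial_2v+i\xi_2\partial_1v+\partial_1\partial_2v-\partial_3v .$$
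If $|\xi_1\xi_2+i\xi_3|\ge|\xi|^{1/4}(1+|\xi_1|)$, then $u_\xi$, and hence $M_\delta u_\xi$, is $O(|\xi|^{-1/4})$. Otherwise $|\xi_1|\ge c|\xi|^{3/4}$ and $|\xi_2|\le2|\xi|^{1/4}$. Writing $\lambda=\xi_3/\xi_1$, it follows that
$$m_2(\xi)=0,\qquad m_1(\xi)=(2\cosh\delta\lambda)^{-1},\qquad(\partial_2-\lambda)u_\xi=O(|\xi|^{-1/2}).$$
Integrating the last relation gives $u_\xi(\cdot\pm\delta e_2)=e^{\pm\delta\lambda}u_\xi+O(e^{\delta|\lambda|}|\xi|^{-1/2})$. So $M_\delta u_\xi=O(|\xi|^{-1/2})$.

Let $M$ be the composition of thirteen such operators, with steps $2^{-i}\delta$, $1\le i\le13$. Lemma 6 applies to $M$. A nonempty signed sum of distinct steps is never zero. Hence
$$u=Mu+\sum_{y\in Y}K_y*u(\cdot+y),$$
where $Y$ is finite, $0\notin Y$, and each $\hat K_y$ is a symbol of order zero. Such kernels are smooth away from $0$, and convolution with them is of weak type $(1,1)$ [12, Chapters I and VI].

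Divide each $u(\cdot+y)$ into its parts inside and outside $B_{2\rho}$. On $B_\rho$, the outer parts and $Mu$ together contribute at most $C_\rho\|u\|_1$, which is less than $\frac14$ for $u$ near $0$. The weak type estimate for the inner parts gives (5), with $\mu$ a multiple of counting measure on $Y$, independent of $\rho$. (Apply it first to mollifications of $u$, and use Fatou's lemma.) Finally, the zeros of $P$ contain the curve $(\sigma,\sigma^2,i\sigma^3)$, on which no nonzero linear form is constant. The independence argument above supplies $w$, and Lemma 5 shows that (b) fails. ∎

**REMARKS.** Theorems 1 and 2 hold in every dimension and for every order. When both the dimension and the order are at least three, it is not proved here that (c) is necessary. The absence of boundary conditions is also used, since the solutions constructed in Theorem 1 are not required to vanish near $\partial\Omega$.
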